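# Optimal Moment Bounds in Polynomial Time for Distributions on a Compact Interval with Derivative Constraints of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study best possible bounds on the expectation of a piecewise polynomial function of a random variable on a compact interval, given finitely many piecewise polynomial moments. The distribution function may be subject to any finite list of polynomial upper and lower bounds on its derivatives, each imposed on its own interval. Such lists express unimodality, convexity of any order, smoothness and confidence bands, in any combination. Symmetry and Wasserstein constraints can be added. When the highest order of derivative is fixed, we solve the problem to accuracy $\epsilon$, in both the objective and the constraints, in time polynomial in the bit length of the data and $\log(1/\epsilon)$. Under a quantitative Slater condition, the algorithm returns an exactly feasible, $\epsilon$-optimal distribution. Unlike the semidefinite programming approach, it needs no generating family. The proof rests on a decay estimate for the oscillations of an optimal solution around a constraint.

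## 1 Introduction

Suppose that a few moments of a random variable $X$ are known, together with some features of its distribution function $F$. The most that can be said about $E[\phi(X)]$ from above is the value of

$$
(P)\qquad Z^*=\sup_{F\in\mathcal P}\ \int\phi\,dF\quad\text{s.t.}\quad \int\phi_i\,dF=q_i,\quad i=1,\dots,n,
$$

where the class $\mathcal P$ records those features. Bounds of this kind serve as worst case estimates in finance, inventory control and risk analysis. With no restriction on $\mathcal P$ they are determined by discrete distributions, and are often too pessimistic to be useful.

Bertsimas and Popescu [2] solve the unrestricted univariate problem by semidefinite programming. Popescu [15] does the same for classes consisting of all mixtures of a suitable one-parameter family. This covers symmetric distributions, unimodal distributions with a given mode, and monotone convex or concave densities. Related mixture representations are used by Karlin and Studden [10], Winkler [22], Van Parys, Goulart and Morari [19], and Mottet and Lam [13].

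Structural information usually comes as a list of requirements, and a generating family for each requirement does not provide one for their intersection. Smoothness, which Mallows [11] already studied in this context, is the main difficulty. In [15], slope restrictions are placed on the generators of monotone convex or concave densities. A general smoothness bound interacts with the positivity of the density in a more complicated way. For instance, the minimizer of $\int y$ subject to $y\ge0$, $|y'''|\le1$ and given initial values can touch zero at infinitely many isolated points (Wang et al. [20], Theorem 4). In optimal control this is called chattering; see Robbins [16] and Karamzin et al. [9]. One therefore cannot rely on extremal distributions with finitely many pieces.

Our main result (Theorem 1) is that a generating family is not needed. Let $\mathcal P$ be any class on a compact interval defined by finitely many polynomial bounds on derivatives of $F$ of order at most $d$, and let $\phi,\phi_i$ be piecewise polynomial. For fixed $d$, Problem (P) can be solved to accuracy $\epsilon$ in the objective and the constraints in time polynomial in the input length and $\log(1/\epsilon)$. The numbers of moments and constraints, all degrees and all coefficients are part of the input. Under a quantitative Slater condition we obtain exact feasibility, and hence $Z^*$ to within $\epsilon$.

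For example, one may bound $P(X\ge a)$ over all densities that match $n$ moments, are unimodal about a given point, are convex outside a given interval, have a third derivative bounded by a given constant, and lie within a given Wasserstein distance of an empirical distribution. To our knowledge, such a running time was not known even for densities constrained only by a bound on the third derivative.

The closest general methods discretize an infinite linear program. Polynomial approximations are studied by Bampou and Kuhn [1] and by de Klerk, Kuhn and Postek [5]. Mohajerin Esfahani et al. [12] give error bounds in terms of the approximation error of a chosen basis. For a class of separated continuous linear programs, Fleischer and Sethuraman [7] obtain running time polynomial in $1/\epsilon$. The simplex method of Shindin and Weiss [18] terminates finitely, with no polynomial bound.

Our proof has three ingredients.

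- An energy estimate shows that a solution which meets a constraint many times lies exponentially close to it between the first and last few contacts. This adapts the Caccioppoli inequality and Widman's hole-filling argument [21].
- We construct a relaxation, on an arbitrary mesh, that obeys the same estimate. It is therefore inaccurate on only a few cells, however many cells the mesh has.
- The iterative reweighting method of Clarkson [4], in the deterministic spirit of Brönnimann and Goodrich [3], then finds a good mesh.

Section 2 states the main result. Section 3 introduces a penalized problem and its relaxations, and Section 4 describes their solutions. Section 5 gives the algorithm, and Section 6 applies it to smooth unimodal densities. Two technical lemmas are proved in the appendices.

## 2 Moment Bounds under Derivative Constraints

### 2.1 The Problem and Notation

We scale the support to $[0,1]$, so that $F=0$ on $(-\infty,0)$ and $F=1$ on $[1,\infty)$. All data are rational and written in binary, and a polynomial is given by its full list of coefficients. A piecewise polynomial (pp) function has rational breakpoints, at which it may take arbitrary rational values. The *size* of an instance is its total bit length. We write $D=d/dx$ and $y_\pm=\max(\pm y,0)$.

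**Definition 1** *A derivative bound of order $j\ge0$ is a constraint $D^jF\ge a$ on $I$, or $D^jF\le a$ on $I$, understood in the sense of distributions. Here $a$ is a polynomial and $I\subset\mathbf R$ is a bounded open interval. A budget is a constraint $\int G\,dF\le\beta$ or $\int_0^1|F-G|\,dx\le\beta$, with $G$ pp.*

Bounds of order 0 describe confidence bands and stochastic dominance. Order 1 bounds the density. Order 2 gives monotonicity, unimodality and Lipschitz conditions, and order 3 gives convexity and curvature bounds. Budgets give moment inequalities and Wasserstein balls. Atoms are allowed unless the bounds exclude them.

**Assumption [A]** *The functions $\phi,\phi_i$ are pp. The class $\mathcal P$ consists of the distributions on $[0,1]$ that satisfy finitely many budgets and finitely many derivative bounds of order at most $d$.*

We take $d\ge1$ and always include $DF\ge0$ on $(0,1)$ among the derivative bounds. Consider a pp function $F$ with the above values outside $[0,1)$ and nonnegative jumps at 0 and 1. We call it *$\epsilon$-feasible* if it satisfies the moment equations to within $\epsilon$, and satisfies all derivative bounds and budgets after their right-hand sides are loosened by $\epsilon$.

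Exact feasibility requires a Slater condition.

**Assumption [S]** *A number $\sigma\in(0,1)$ is given with the following property. Every $q'$ with $\|q'-q\|_\infty\le\sigma$ is the moment vector of a distribution that satisfies all derivative bounds and budgets tightened by $\sigma$.*

### 2.2 The Main Result

**Theorem 1 (Moment Bounds in Polynomial Time)** *Fix $d$, and consider Problem (P) under Assumption [A]. There are deterministic algorithms with the following properties for every $\epsilon\in(0,1)$.*

(a) *In time polynomial in the size and $\log(1/\epsilon)$, the first either correctly reports that (P) is infeasible, or returns an $\epsilon$-feasible pp function $F$ with $\int\phi\,dF\ge Z^*-\epsilon$.*

(b) *Under Assumption [S], in time polynomial in the size and $\log(1/(\sigma\epsilon))$, the second returns a pp distribution function $F$ that is feasible for (P) and has $\int\phi\,dF\ge Z^*-\epsilon$.*

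Lower bounds follow by changing the sign of $\phi$. To impose symmetry about the midpoint, symmetrize $\phi$ and the $\phi_i$, add the mirror image of every other constraint, and average the output with its mirror image. In (b), Assumption [S] then refers to the symmetrized instance, with redundant moment equations removed.

We use the following standard facts.

- Complex roots of rational polynomials can be approximated in polynomial time [14], and univariate polynomial inequalities can be decided in polynomial time.
- A Lipschitz concave function on a product of standard simplices, given by an approximate evaluation oracle, can be maximized to accuracy $\epsilon$ by the ellipsoid method. The oracle time is polynomial in the dimension, $\log(1/\epsilon)$ and the logarithm of the Lipschitz constant ([8], Section 4.3).
- The subdifferential of a sum of convex functions is the sum of the subdifferentials if all but one are finite and continuous [6]. Subgradients of convex integral functionals on $L^2$ are computed pointwise [17].

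Throughout, $C$ denotes a constant depending only on the order. The letter $A$ denotes a computable number whose logarithm is polynomially bounded in the size of the instance under discussion. It does not depend on accuracy parameters. Both may change from line to line.

## 3 A Penalized Problem and its Relaxations

### 3.1 Formulation

Fix $k\ge0$. For $u\in L^2(0,1)$, let $f$ be the function with $f^{(k)}=u$ and zero initial values. A *term of level* $j<k$ is a functional
$$w\int_I|f^{(j)}-a|\,dx,$$
where $w>0$, $I\subseteq[0,1]$ is an interval, and $a$ is a polynomial, called the *kink* of the term. We consider finite collections of terms in general position.

**Assumption [G]** *If $a$ and $\tilde a$ are kinks of levels $j<\tilde j$, then $a^{(\tilde j-j)}$ and $\tilde a$ are different polynomials.*

We add a strongly convex regularizer, designed to have a constant subgradient along each kink. Let $\Gamma$ be a finite set of polynomials that contains $a^{(k-j)}$ for each kink $a$ of each level $j$. Let $L$ strictly exceed the absolute values on $[0,1]$ of all kinks and all members of $\Gamma$. Write
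$$-L=y_0(x)\le y_1(x)\le\dots\le y_r(x)=L$$
for the sorted values of the members of $\Gamma\cup\{\pm L\}$.

Given $\eta>0$, let $Y(x,\cdot)$ be the piecewise linear function with $Y(x,l\eta)=y_l(x)$, constant outside $[0,r\eta]$. Let $R(x,\cdot)$ be the convex conjugate of $s\mapsto\int_0^sY(x,t)\,dt$. Then
$$s\in\partial R(x,y)\iff y=Y(x,s).$$
Moreover $0\le R\le2Lr\eta$ for $|y|\le L$, and $R=+\infty$ otherwise. Since $Y(x,\cdot)$ is $(2L/\eta)$-Lipschitz, $R(x,\cdot)$ is strongly convex with modulus $\kappa=\eta/(2L)$.

A *penalized problem of order $k$* is the minimization of
$$
E(u)=\int_0^1\pi u\,dx+\int_0^1R(x,u)\,dx+\sum_{\text{terms}}w\int_I|f^{(j)}-a|\,dx, \tag{1}
$$
where $\pi$ is pp and [G] holds. Its size includes $\Gamma$, $L$ and $\eta$. We call $u$ *admissible* if $|u|\le L$. On admissible functions $E$ is $A$-Lipschitz. It has a unique minimizer $u^*$, and $E(u)-E(u^*)\ge\frac\kappa2\|u-u^*\|_2^2$.

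**Theorem 2** *For fixed $k$, an admissible pp function within $\epsilon$ of $u^*$ in $L^2$ can be computed in time polynomial in the size of the penalized problem and $\log(1/\epsilon)$.*

The proof is by induction on $k$ and is completed in Section 5.

### 3.2 Regular Intervals

Let $\tau=2^{-N}$ with $N\ge1$. An *elementary* interval has the form $[i\tau,(i+1)\tau)$. We say *few* to mean at most a fixed polynomial in the size and $N$. The polynomial may depend on $k$.

**Lemma 1** (a) *Given finitely many polynomials and points, one can partition $[0,1)$ in polynomial time into few dyadic intervals of length at least $\tau$, each of which is elementary or regular. The closure of a regular interval contains none of the given points, and on it each given nonzero polynomial $v$ satisfies*
$$\gamma\le\min|v|\le\max|v|\le2\min|v|.$$
*Here $\gamma>0$ and $\log(1/\gamma)$ is polynomially bounded in the size and $N$.*

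(b) *For admissible pp functions $u$, the value $E(u)$ can be approximated to any accuracy in polynomial time.*

The proof is in Appendix A. For the rest of Sections 3 and 4, let $k\ge1$. Apply Lemma 1 to all breakpoints and endpoints in (1), and to all differences among the kinks, their derivatives up to order $k$, and the members of $\Gamma\cup\{\pm L\}$.

Let $\psi_j(x,y)=\sum w\mathbf 1_I(x)|y-a(x)|$, summed over the terms of level $j$. On a regular interval $J$ we consider only the kinks whose terms are present there. Distinct kinks do not meet on $J$, and the slopes of $\psi_j(x,\cdot)$ between them do not depend on $x$. On $J$ put
$$p=(-D)^k\pi,\qquad \Psi(x,y)=p(x)y+\psi_0(x,y).$$
The slopes of $\Psi(x,\cdot)$ are polynomials in $x$. Apply Lemma 1 again, adding all these slopes, and intersect the two partitions. The result is the *base partition*. From now on, regular means regular for both applications. The remaining intervals are elementary and are called *exceptional*.

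On a regular interval each slope of $\Psi$ has constant sign or vanishes identically. Regard the constants $\pm2L$ as auxiliary kinks; no admissible $f$ reaches them, since $|f|\le L$. There is then a kink $b$, the *pivot*, which minimizes $\Psi(x,\cdot)$ on $[-2L,2L]$ for all $x\in J$. On this range,
$$
\Psi(x,y)=\Psi(x,b(x))+\sum_h h(x,y)_+ . \tag{2}
$$
Each *hinge* $h$ is either $c(x)(y-a(x))$ with a kink $a\ge b$, or $c(x)(a(x)-y)$ with a kink $a\le b$. The polynomial $c$ is positive on $J$. We write $h[f]$ for $x\mapsto h(x,f(x))$.

### 3.3 Relaxation on a Mesh

A *mesh* $T$ is a refinement of the base partition into half-open *cells* with endpoints in $\tau\mathbf Z$. On a cell $Q$, with affine coordinate $z\in[0,1]$, define
$$
\Pi_Q(v)=\sup_{i,l\ge0}\ 2^{-i-l}\Big(\int_Q z^i(1-z)^l\,v\,dx\Big)_+ .
$$
This functional is sublinear, and
$$
\Big(\int_Qv\Big)_+\le\Pi_Q(v)\le\int_Qv_+ . \tag{3}
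$$
Restricting the supremum to $i+l\le t$ changes it by at most $2^{-t}\int_Q|v|$.

A *cutoff* on $Q$ is a polynomial $\chi=\sum_{i=0}^{e}\chi_i\binom eiz^i(1-z)^{e-i}$ with $e=2k+1$ and all $\chi_i\in[0,1]$. If $\chi$ is a cutoff, so is $1-\chi$. By de Casteljau subdivision, so is the restriction of $\chi$ to a subinterval. Expanding $\chi$ gives
$$
\Pi_Q(\chi v)\le4^{2k+1}\,\Pi_Q(v). \tag{4}
$$
The geometric weights in $\Pi_Q$ were chosen to obtain this inequality.

Let $H$ be $E$ with its terms of level 0 removed. For a cell inside a regular interval, put
$$\Psi_Q(f)=\int_Q\Psi(x,b)\,dx+\sum_h\Pi_Q(h[f]).$$
Summing over these cells, define
$$E_T(u)=H(u)+\sum_Q\Big(\Psi_Q(f)-\int_Qpf\,dx\Big).$$
By (2) and (3), $E_T\le E$. The functional $E_T$ is strongly convex with modulus $\kappa$. We denote its minimizer by $u_T$, and the functions corresponding to $u_T$ and $u^*$ by $f_T$ and $f^*$.

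### 3.4 Optimality Conditions

Let $u$ minimize $E$ or $E_T$, and write $\mathcal Iv(x)=\int_x^1v$. There are functions $s_0,\dots,s_k$ such that, almost everywhere,
$$
\pi+s_k+\sum_{j<k}\mathcal I^{k-j}s_j=0,\qquad u=Y(x,s_k),\qquad s_j\in\partial\psi_j(x,f^{(j)})\quad(0<j<k). \tag{5}
$$
For $E$ we also have $s_0\in\partial\psi_0(x,f)$. For $E_T$ we have $s_0=0$ on exceptional cells, and on every other cell
$$
p+s_0=\sum_h\vartheta_h\,\partial_yh, \tag{6}
$$
where $\vartheta_h$ is a subgradient of $\Pi_Q$ at $h[f]$. This means that $\int_Q\vartheta_hv\le\Pi_Q(v)$ for all $v$, with equality at $v=h[f]$. By (3), $0\le\vartheta_h\le1$. In both cases $|s_j|\le A$, with $A$ independent of $T$ and $N$.

On a regular interval define the *costates*
$$\lambda_j=-(-D)^{k-j}\pi-\sum_{i<j}\mathcal I^{j-i}s_i,\qquad 0\le j\le k.$$
They are Lipschitz and bounded by $A$, and
$$
\lambda_0=-p,\qquad \lambda_{j+1}'=s_j-\lambda_j,\qquad\lambda_k=s_k. \tag{7}
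$$

## 4 The Structure of Optimal Solutions

In this section $u$ minimizes $E$ or $E_T$, and $J$ is a regular interval. No estimate depends on the number of cells of $T$.

### 4.1 Repeated Contact with a Kink

Let $b$ be any non-auxiliary kink of level $j$ on $J$, and put $m=k-j$ and $g=f^{(j)}-b$. We measure the subgradients relative to their values along $b$.

For $0<i<m$, Assumption [G] shows that $b^{(i)}$ stays at distance at least $\gamma$ from all kinks of level $j+i$. Hence $\psi_{j+i}(x,\cdot)$ has a constant slope $\bar s_i$ at $b^{(i)}(x)$. Also $b^{(m)}=y_l$ on $J$ for some $0<l<r$, and we put $\bar s_m=l\eta$. Define
$$\xi_0=s_j-\lambda_j,\qquad\xi_i=s_{j+i}-\bar s_i\quad(1\le i\le m),\qquad e_i=\xi_i\,g^{(i)}\quad(0\le i\le m).$$
By (7), in the sense of distributions on the interior of $J$,
$$
\sum_{i=0}^m(-D)^i\xi_i=0. \tag{8}
$$

**Lemma 2** *For $1\le i\le m$ and almost all $x,x'\in J$:*

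(a) *$e_i\ge0$, $\ |\xi_i|\le(A/\gamma)|g^{(i)}|$, and $|g^{(m)}|\le A|\xi_m|$;*

(b) *$\big(\xi_i(x)\,g^{(i)}(x')\big)_+\le2e_i(x)+e_i(x')$.*

**Proof:** (a) The first claim is the monotonicity of subdifferentials. For $i<m$, $\xi_i\ne0$ forces $|g^{(i)}|\ge\gamma$. For $i=m$, the definition of $Y$ gives
$$\gamma\min(1,|\xi_m|/\eta)\le|g^{(m)}|\le2L|\xi_m|/\eta.$$
Together with $|\xi_i|\le A$, these give the other claims.

(b) By symmetry, suppose that $\xi_i(x)>0$ and $g^{(i)}(x')>0$. If $\xi_i(x')\ge\xi_i(x)$, the left side is at most $e_i(x')$. Otherwise $s_{j+i}(x')<s_{j+i}(x)$, and it suffices to show that $g^{(i)}(x')\le2g^{(i)}(x)$.

For $i<m$, let $a$ be the lowest kink of level $j+i$ whose right slope is at least $s_{j+i}(x)$. Then $a>b^{(i)}$, $f^{(j+i)}(x)\ge a(x)$ and $f^{(j+i)}(x')\le a(x')$. Regularity gives
$$g^{(i)}(x')\le(a-b^{(i)})(x')\le2(a-b^{(i)})(x)\le2g^{(i)}(x).$$

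For $i=m$, put $s=s_k(x)$. The function $Y(\cdot,s)-y_l$ is a fixed convex combination of differences $y_{l'}-y_l$ with $l'\ge l$. Hence $g^{(m)}(x')\le Y(x',s)-y_l(x')\le2g^{(m)}(x)$. $\square$

The next lemma is the central estimate.

**Lemma 3** *Let an interval $J'\subseteq J$ be partitioned into half-open cells with endpoints in $\tau\mathbf Z$. Suppose that for every cell $Q$ and every cutoff $\chi$ on $Q$,*
$$
\int_Qe_0\ge0,\qquad\int_Q\chi e_0\ge-C\int_Qe_0 . \tag{9}
$$
*Then there is a possibly empty interval $J_0\subseteq J'$, a union of cells, such that few cells outside $J_0$ contain a zero of $g$, and*
$$
|g|<\min(\tau,\gamma)\ \text{ on }J_0,\qquad\sum_{i=1}^m\int_{J_0}|\xi_i|\le\tau^{k+1}. \tag{10}
$$

**Proof:** For a union of cells $U$, put $\mathcal E(U)=\sum_{i=0}^m\int_Ue_i$. This quantity is additive and at most $A$, and each of its summands is nonnegative.

Cut $J'$ at cell boundaries into consecutive *blocks*, each having exactly $m$ cells that contain a zero of $g$. The last block may have up to $2m-1$ such cells. If there are fewer than $m$ in all, take $J_0=\emptyset$.

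*Step 1: a balanced block.* Among any $2N+3$ consecutive blocks there is one, neither first nor last, whose two neighbors are at most twice as long as itself. To find it, start at the middle block and move to a neighbor more than twice as long, whenever there is one. All lengths lie in $[2^{-N},1]$, so there are at most $N$ moves.

Call this block $V$, and let $\ell=|V|$. Let $U$ be the union of $V$ and its two neighbors, so that $|U|\le5\ell$.

*Step 2: an estimate on the balanced block.* Each neighbor contains $m$ distinct zeros of $g$. Apply Rolle's theorem repeatedly in each neighbor, and at each order select the resulting zero nearest to $V$. This gives intervals
$$V\subseteq K_0\subseteq\dots\subseteq K_{m-1}\subseteq U$$
such that $g^{(t)}$ vanishes at both ends of $K_t$. For $1\le i\le m$ put
$$\mu_i=\min\Big(\int_U(g^{(i)})_+,\ \int_U(g^{(i)})_-\Big).$$
Integrating from each end of $K_{i-1}$ gives $|g^{(i-1)}|\le\mu_i$ on $K_{i-1}$. Further integrations give $|g^{(t)}|\le(5\ell)^{i-1-t}\mu_i$ on $K_t$ for $t<i$.

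If $\chi$ is a cutoff on $V$, then $|\chi^{(t)}|\le C\ell^{-t}$. By Leibniz's rule,
$$|(\chi g)^{(i)}-\chi g^{(i)}|\le C\mu_i/\ell\quad\text{on }V.$$
Integrating Lemma 2(b) over $x'\in U$ gives $|\xi_i(x)|\mu_i\le10\ell\,e_i(x)+\int_Ue_i$. Therefore
$$
\int_V|\xi_i|\,\big|(\chi g)^{(i)}-\chi g^{(i)}\big|\le C\int_Ue_i . \tag{11}
$$

*Step 3: geometric decay.* Let $U_\nu$ be what remains of $J'$ after $\nu(2N+3)$ blocks are removed from each end. Suppose that $U_{\nu+1}$ is nonempty, and choose a balanced block in each of the two components of $U_\nu\setminus U_{\nu+1}$.

Let $\chi$ be 1 between these two blocks and 0 beyond them. On the left block let $\chi$ be the cutoff whose coefficients are $k+1$ zeros followed by $k+1$ ones, and on the right block its mirror image. Then $\chi\in C^k$, its support lies in the interior of $J'$, and it is a cutoff on every cell.

The $\xi_i$ are bounded, so we may test (8) with $\chi g$:
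$$
\sum_{i=0}^m\int\chi e_i=-\sum_{i=1}^m\int\xi_i\big((\chi g)^{(i)}-\chi g^{(i)}\big).
$$
Using (9) on the left and (11) on the right, we obtain
$$\mathcal E(U_{\nu+1})\le C\big(\mathcal E(U_\nu)-\mathcal E(U_{\nu+1})\big).$$
Hence $\mathcal E(U_\nu)\le A\,(C/(C+1))^\nu$ as long as $U_\nu$ is nonempty.

A nonempty $U_\nu$ contains $m$ zeros of $g$. By Rolle's theorem, Lemma 2(a) and the Cauchy–Schwarz inequality,
$$\sup_{U_\nu}|g|\le\int_{U_\nu}|g^{(m)}|\le\sqrt{A\,\mathcal E(U_\nu)},\qquad\int_{U_\nu}|\xi_i|\le\sqrt{A\,\mathcal E(U_\nu)/\gamma}\quad(i\ge1).$$
So (10) holds on $U_\nu$ for $\nu=\lceil C\log(A/(\gamma\tau))\rceil$. Take $J_0=U_\nu$, or $J_0=\emptyset$ if there are at most $2\nu(2N+3)$ blocks. In both cases, $O(m\nu N)$ cells outside $J_0$ contain a zero. $\square$

### 4.2 Intervals with a Monotone Costate

Lemma 3 controls contact with a kink toward which the solution is pushed. To control crossings of the other kinks, we pass to higher derivatives.

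**Lemma 4** *Let $1\le j\le k$, and suppose that $\lambda_j$ is monotone on an interval $J'\subseteq J$. Then $J'$ splits into few intervals with the following property. On each one of length greater than $\tau$, and for each kink $a$ of level 0, the function $f^{(j)}-a^{(j)}$ is almost everywhere nonnegative or almost everywhere nonpositive.*

**Proof:** We use downward induction on $j$. For $j=k$ we have $u-a^{(k)}=Y(x,\lambda_k)-Y(x,l\eta)$ for some $l$. Since $\lambda_k$ is monotone, one cut for each $a$ suffices.

Let $j<k$. The conclusion holds on any interval where $\lambda_{j+1}$ is monotone. Indeed, by induction such an interval splits into few parts, each of which is short or has every $f^{(j)}-a^{(j)}$ monotone. One more cut for each $a$ then suffices.

Cut $J'$ where $\lambda_j$ passes one of the constant slopes of $\psi_j$. On a part where $\lambda_j$ lies weakly above all slopes or weakly below all slopes, (7) shows that $\lambda_{j+1}$ is monotone.

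On any other part, $\lambda_j$ lies between the left and right slopes at some kink $b$ of level $j$. Then $\xi_0g\ge0$ pointwise, so (9) holds. Discard two end pieces of length at most $\tau$, and apply Lemma 3 with elementary cells. On $J_0$,
$$f^{(j)}-a^{(j)}=g+(b-a^{(j)})$$
has constant sign, because $|b-a^{(j)}|\ge\gamma$ by [G]. The rest consists of few elementary cells and few intervals on which $g\neq0$. On each of the latter, $\lambda_{j+1}'=\xi_0$ does not change sign, so $\lambda_{j+1}$ is monotone.

Each of the at most $k$ inductive steps multiplies the number of parts by a polynomial. $\square$

### 4.3 The Structure Theorem

**Proposition 1** *There is a number $M$, polynomial in the size and $N$, with the following property. Let $u$ minimize $E_T$; or let $u$ minimize $E$, and let $T$ consist of all elementary intervals. Then there is a set $X$ of at most $M$ points such that every interval $Q$ that is a union of cells of $T$, and whose closure avoids $X$, lies in a regular interval and is of one of two types:*

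(i) *For every kink $a$ of level 0, $f-a$ is positive throughout $Q$, negative throughout $Q$, or zero throughout $Q$.*

(ii) *The pivot $b$ is not auxiliary, $|f-b|\le\tau$ on $Q$, and the functions $\xi_i$ associated with $b$ satisfy $\sum_{i\ge1}\int_Q|\xi_i|\le\tau^{k+1}$.*

**Proof:** Fix a regular interval, with pivot $b$. Put $g=f-b$ and $\xi_0=p+s_0$. We claim that (9) holds, and that $\xi_0g\ge0$ on every cell where $g$ has no zero.

For $E$ both claims are immediate, since $b$ minimizes $\Psi$ and $\xi_0\in\partial\Psi(x,f)$. For $E_T$, equation (6) gives
$$\xi_0g=\sum_h\big(\vartheta_hh[f]+\vartheta_h\,c\,|a-b|\big),$$
where $c$ and $a$ belong to the hinge $h$. The second summand is pointwise nonnegative. The first has integral $\Pi_Q(h[f])\ge0$ over a cell $Q$. By (4),
$$\int_Q\chi\,\vartheta_hh[f]\ \ge\ \Pi_Q(h[f])-\Pi_Q\big((1-\chi)h[f]\big)\ \ge\ -C\,\Pi_Q(h[f]).$$
This proves (9). If $g>0$ on a cell, each hinge with $\partial_yh<0$ has $h[f]<0$ there. Then $\int_Q\vartheta_hh[f]=0$ forces $\vartheta_h=0$, and so $\xi_0\ge0$. The case $g<0$ is symmetric.

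If $b$ is auxiliary, then $g$ has no zeros. Otherwise apply Lemma 3 with $j=0$. The regular interval splits into $J_0$, on which (ii) holds, few single cells, and few intervals on which $g\ne0$.

On each interval where $g\ne0$, the derivative $\lambda_1'=\xi_0$ does not change sign. By Lemma 4, such an interval splits into few parts, each of which has length at most $\tau$ or has every $f-a$ monotone. Cutting the latter at the ends of the zero sets of the functions $f-a$ gives (i) on their interiors.

Let $X$ consist of all cut points and all endpoints of the base partition. A part that is a single cell, or has length at most $\tau$, cannot contain a cell whose closure avoids $X$. $\square$

## 5 The Algorithm

### 5.1 Finitely Many Additional Penalties

**Lemma 5** *Suppose that Theorem 2 holds for order $k$. Then it also holds for the minimization of*
$$E(u)+\sum_\nu\max\big(0,G_{\nu1}(u),\dots,G_{\nu n_\nu}(u)\big).$$
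*Here $E$ has order $k$, and each $G_{\nu i}$ is an affine functional with a pp kernel, possibly plus some terms. The conditions of Section 3.1 are assumed for all the terms together.*

**Proof:** Put $\mathcal L(u,z)=E(u)+\sum z_{\nu i}G_{\nu i}(u)$, where $z\ge0$ and $\sum_iz_{\nu i}\le1$ for each $\nu$. For rational $z$, minimizing over $u$ is a penalized problem of order $k$. Denote its minimizer by $u(z)$ and its value by $V(z)$.

The function $V$ is concave and $A$-Lipschitz. It can be evaluated to any accuracy by the hypothesis and Lemma 1(b). The admissible set is weakly compact, so by the minimax theorem [6], $\max V$ equals the required minimum. The ellipsoid method finds a rational $z$ with $V(z)\ge\max V-\delta$. If $\hat u$ is the required minimizer, then
$$\tfrac\kappa2\|\hat u-u(z)\|_2^2\le\mathcal L(\hat u,z)-V(z)\le\delta .$$
Take $\delta=\kappa\epsilon^2/8$ and approximate $u(z)$ to within $\epsilon/2$. $\square$

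### 5.2 Finding a Good Mesh

Let $k\ge1$, and suppose that Theorem 2 holds for order $k-1$. The functional $H$, plus any linear functional with a pp kernel, is a penalized problem of order $k-1$, with $f'$ in place of $f$.

Truncate each supremum $\Pi_Q$ at a polynomially large index. By strong convexity, this moves the minimizer of $E_T$ by at most $\tau/2$. Lemma 5 then computes an admissible pp function $\tilde u$ with
$$\|\tilde u-u_T\|_2\le\tau,\qquad\text{and hence}\qquad\|\tilde f-f_T\|_\infty\le\tau .$$
The time is polynomial in the size, $N$ and the number of cells $|T|$.

We *flag* a non-elementary cell if, for some kink $a$ of level 0, the function $\tilde f-a$ takes on it both a value above $2\tau$ and a value below $-2\tau$. This can be decided in polynomial time.

Let $X^*$ be the set given by Proposition 1 for $u^*$. The algorithm does not know this set.

**Lemma 6** (a) *At most $2M$ cells are flagged.*

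(b) *If the closure of every flagged cell avoids $X^*$, then $\|u_T-u^*\|_2^2\le A|T|\tau$.*

**Proof:** (a) On a flagged cell, $f_T-a$ takes values above $\tau$ and below $-\tau$. This excludes type (i). It also excludes type (ii), since $b-a$ does not change sign. So the closure of the cell meets the set $X$ that Proposition 1 gives for $u_T$.

(b) Let $s_0^*$ be the subgradient in (5) for $u^*$, and put $\xi^*=p+s_0^*$. Linearize the terms of level 0:
$$\mathcal H(u)=H(u)+\int_0^1\big(\psi_0(x,f^*)+s_0^*(f-f^*)\big)dx .$$
By (5), $u^*$ minimizes $\mathcal H$, and $\mathcal H(u^*)=E(u^*)$. We claim that every non-exceptional cell satisfies
$$
\ell_Q:=\int_Q\big(\Psi(x,f^*)+\xi^*(f_T-f^*)\big)dx\ \le\ \Psi_Q(f_T)+A\tau. \tag{12}
$$

*Case 1: $Q$ is not flagged.* Convexity gives $\ell_Q\le\int_Q\Psi(x,f_T)$. For $v=h[f_T]$, inequality (3) gives
$$\int_Qv_+-\Pi_Q(v)\le\min\Big(\int_Qv_+,\int_Qv_-\Big)\le A\tau .$$
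The last step holds because $Q$ is elementary, or else $f_T-a$ is at least $-3\tau$ throughout $Q$ or at most $3\tau$ throughout $Q$. Now (12) follows from (2).

*Case 2: $Q$ is flagged, it is of type (i) for $f^*$, and no $f^*-a$ vanishes on it.* Each $h[f^*]$ has a strict constant sign on $Q$. By (3),
$$\ell_Q=\int_Q\Psi(x,b)+\sum_{h:\,h[f^*]>0}\int_Qh[f_T]\le\Psi_Q(f_T).$$

*Case 3: $Q$ is any other flagged cell.* By Proposition 1, either $Q$ is of type (ii) for $f^*$, or $f^*$ equals a kink on $Q$. In the second situation, the functions $\xi_i$, $i\ge1$, associated with that kink vanish on $Q$ by Lemma 2(a). In both situations (8) gives
$$\xi^*=-\sum_{i\ge1}(-D)^i\xi_i\ \text{ on }Q,\qquad\sum_{i\ge1}\int_Q|\xi_i|\le\tau^{k+1}.$$
The subgradient inequality gives $\ell_Q\le\int_Q\Psi(x,b)+\int_Q\xi^*(f_T-b)$.

Choose a smooth $\zeta$ with values in $[0,1]$, supported in the interior of $Q$, equal to 1 except within $\tau$ of the ends, and with $|\zeta^{(i)}|\le C\tau^{-i}$. Inserting $\zeta$ changes the last integral by at most $A\tau$. Integration by parts gives
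$$\Big|\int_Q\xi^*\zeta\,(f_T-b)\Big|\le A\tau^{-k}\tau^{k+1}.$$
Since $\Pi_Q\ge0$, this proves (12).

Each exceptional cell contributes at most $A\tau$ to $\mathcal H(u_T)-E_T(u_T)$. Summing over all cells,
$$E(u^*)+\tfrac\kappa2\|u_T-u^*\|_2^2\le\mathcal H(u_T)\le E_T(u_T)+A|T|\tau\le E(u^*)+A|T|\tau.\qquad\square$$

**Proof of Theorem 2:** For $k=0$ we have $u^*=Y(x,-\pi(x))$. Apply Lemma 1 to the breakpoints of $\pi$, the differences within $\Gamma\cup\{\pm L\}$, and the polynomial pieces of $\pi+l\eta$ for $0\le l\le r$. On regular intervals $u^*$ is an explicit rational polynomial. Replacing it by 0 on the few remaining elementary intervals gives the result for a polynomially large $N$.

Let $k\ge1$. Give each of the $2^N$ elementary intervals weight 1, put $K=16M^2$, and perform $4MN+1$ rounds of the following steps.

1. Let $W$ be the total weight. For $l=1,\dots,K$, find the elementary interval at which the cumulative weight first reaches $lW/K$. Form $T$ by adding the endpoints of these intervals to the base partition.
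2. Compute $\tilde u$ for this mesh, and find the flagged cells.
3. Double the weight of every elementary interval inside a flagged cell.

Each mesh has few cells. The weights are stored as a step function with few steps, so every round takes polynomial time.

Every non-elementary cell has weight at most $W/K$. By Lemma 6(a), a round multiplies $W$ by at most $1+1/(8M)$.

Call a round *bad* if the closure of some flagged cell meets $X^*$. At most $2M$ elementary intervals have closures that meet $X^*$, and a bad round doubles the weight of one of them. If the first $t$ rounds are all bad, then
$$2^{t/(2M)}\le2^N\Big(1+\frac1{8M}\Big)^t\le2^{N+t/(4M)},$$
so $t\le4MN$. Hence some round is not bad. By Lemma 6(b), its output satisfies $E(\tilde u)\le E(u^*)+A\sqrt{|T|\tau}$.

Evaluate $E$ to accuracy $\tau$ on the outputs of all rounds, and return the best one. Strong convexity converts its error in value into an error in $L^2$. Since $A$ does not depend on $N$ and $|T|$ is polynomial in $N$, accuracy $\epsilon$ is reached with $N$ polynomial in the size and $\log(1/\epsilon)$. $\square$

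### 5.3 Proof of Theorem 1

Outside $[0,1]$, the derivative bounds are explicit polynomial inequalities, which we check first. Divide $[0,1]$ into *pieces* at all breakpoints and interval endpoints of the instance, and put $k=d+1$. Call $F$ *piecewise smooth* if its $k$th derivative is bounded on each open piece.

For such $F$, the bound $D^jF\ge a$ on $I$ is equivalent to *pointwise bounds* on the pieces together with *jump conditions*. If $j\ge1$, then at every division point in $I$ the jumps of $F,\dots,F^{(j-2)}$ must vanish, and the jump of $F^{(j-1)}$ must be nonnegative. Upper bounds are analogous. We count the nonnegativity of the jumps of $F$ at 0 and 1 among the jump conditions.

**Lemma 7** *Let $F$ be feasible for (P) and let $\delta\in(0,1)$. There is a piecewise smooth $F_1$, with derivatives up to order $k$ bounded by $A\delta^{-k}$ on the pieces, that satisfies all pointwise bounds, jump conditions, moment equations and budgets to within $\delta$. Its objective value is within $\delta$ of that of $F$.*

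The proof is in Appendix B.

**Part (a).** Translate the $i$th piece to the right by $i$, so that each piece is preceded by a gap of length 1, and rescale the resulting interval to $[0,1]$. An admissible $u$ now determines a piecewise smooth $F$, by reading $f$ on the translated pieces. Conversely, Hermite interpolation across the gaps shows that each $F_1$ in Lemma 7 arises in this way, for a suitable $L=A\delta^{-k}$. The objective, the moments and the jumps are affine functionals of $u$ with pp kernels.

Loosen each scalar constraint by $\delta$, treating an equation as two inequalities. Loosen each pointwise bound by a rational amount in $[\delta,2\delta]$. Let $\operatorname{pen}(u)$ be the sum of the scalar violations and of the integrals of the pointwise violations.

Since $y_+=(|y|+y)/2$, each such integral is a term plus an affine functional. Wasserstein budgets involve only terms of level 0. Adding a constant to a kink does not change its derivatives, so [G] holds once the loosening of each bound avoids an explicit finite list of values.

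Choose $\eta$ with $2Lr\eta\le\delta$. By Theorem 2 and Lemma 5, we can compute a pp function $\tilde u$ that minimizes
$$-\int\phi\,dF+\int_0^1R(x,u)\,dx+\Lambda\operatorname{pen}(u)$$
to within $\delta$. Let $\tilde F$ be the corresponding function. If (P) is feasible, Lemma 7 gives
$$-\int\phi\,d\tilde F+\Lambda\operatorname{pen}(\tilde u)\le-Z^*+3\delta .$$
Thus $\int\phi\,d\tilde F\ge Z^*-3\delta$ and $\operatorname{pen}(\tilde u)\le AL/\Lambda$.

For $j\le d$, the functions $\tilde F^{(j)}-a$ are $AL$-Lipschitz on the pieces. A violation of size $\delta$ at one point therefore contributes at least $\delta^2/(AL)$ to the penalty. For a suitable $\Lambda=AL^2/\delta^2$, feasibility of (P) implies that $\tilde F$ violates no original pointwise or scalar constraint by more than $3\delta$.

Estimate the largest violation to within $\delta$, and report infeasibility if the estimate exceeds $4\delta$. Otherwise, change the one-sided derivatives of $\tilde F$ at the division points so that every offending jump becomes zero. Realize these changes by adding a Hermite polynomial on each piece. This alters the derivatives up to order $d$, the moments, the budgets and the objective by at most $A\delta$. The jump conditions now hold exactly, so the result is $A\delta$-feasible. Taking $\delta=\epsilon/A$ proves (a).

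**Part (b).** Let $0<t\le\sigma$, and suppose that $n\ge1$; if $n=0$, a single run suffices. Consider the $2n$ problems in which all derivative bounds and budgets are tightened by $t$ and one coordinate of $q$ is changed by $\pm t$. Mixing a feasible distribution with weight $t/\sigma$ of a distribution from [S] shows that each has value at least $Z^*-At/\sigma$.

Apply (a) to each problem with accuracy $t/(2n)$. The outputs are distributions in $\mathcal P$. For any $y\ne0$, one of their moment vectors $q'$ satisfies
$$y\cdot(q'-q)\ge t\|y\|_\infty-\frac t{2n}\|y\|_1>0 .$$
Hence $q$ lies in the convex hull of these rational vectors. Linear programming finds a mixture of the outputs with moments exactly $q$. Its value is at least $Z^*-At/\sigma$, and we take $t=\sigma\epsilon/A$. $\square$

## 6 Chebyshev Bounds for Smooth Unimodal Densities

Assumption [S] can fail for natural classes. If the density is unimodal about a prescribed point and has a continuous slope, the slope must vanish at that point, so no uniform margin exists. Theorem 1(a) still applies, and in this case it determines $Z^*$ under an interior condition on the moments alone.

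Let $\mathcal U$ be the class of densities $v$ on $[0,1]$ that are unimodal about a given $x_0\in(0,1)$ and satisfy $|v^{(s)}|\le B$ on $(0,1)$, where $B>0$.

**Proposition 2** *Fix $s\ge1$, and let $\phi,\phi_i$ be pp. Suppose that a number $\sigma\in(0,1)$ is given such that every $q'$ with $\|q'-q\|_\infty\le\sigma$ is the moment vector of a member of $\mathcal U$. Then the optimal bound $Z^*$ over $\mathcal U$ can be computed to within $\epsilon$ in time polynomial in the size and $\log(1/(\sigma\epsilon))$. In particular, this holds for $P(X\ge a)$ given any number of power moments.*

**Proof:** The class is described by derivative bounds of order at most $s+1$ and the budget $P(X\in\{0,1\})\le0$. Apply Theorem 1(a) with a small accuracy $\delta$. Let $Z\ge Z^*-\delta$ be the value of the output, and let $v$ be its density on $(0,1)$. The derivatives of $v$ up to order $s$ are bounded by $A$. Also $v'\ge-\delta$ to the left of $x_0$, and $v'\le\delta$ to the right. We first restore exact unimodality.

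If $s\le2$, replace $v'$ by $\operatorname{sign}(v')(|v'|-\delta)_+$.

If $s\ge3$, then $|v'(x_0)|\le\delta$. The quotient $(v'(x)-v'(x_0))/(x-x_0)$ is $A$-Lipschitz, and is at most $2\sqrt\delta$ where $|x-x_0|\ge\sqrt\delta$. It is therefore at most some $c=A\sqrt\delta$ everywhere. Replace $v'$ by $v'-v'(x_0)-c(x-x_0)$.

In both cases the new slope has the required signs, and the bound on the $s$th derivative has not increased. Integrate it, choosing the constant so that the total mass is 1. Mixing with weight $A\sqrt\delta$ of the uniform density restores positivity and the bound $B$.

We obtain a member of $\mathcal U$ whose moments are within $A\sqrt\delta$ of $q$ and whose value is within $A\sqrt\delta$ of $Z$. By hypothesis, a further mixture with weight at most $A\sqrt\delta/\sigma$ restores the moments. Thus $Z\le Z^*+A\sqrt\delta/\sigma$, and $\delta=(\sigma\epsilon/A)^2$ suffices. $\square$

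## 7 Conclusions

On a compact interval, moment problems with pp data can be solved to accuracy $\epsilon$ in polynomial time under any combination of derivative bounds of fixed order. Under Assumption [S], there are feasible $\epsilon$-extremal distributions whose number of pieces is polynomial in the size and $\log(1/(\sigma\epsilon))$. This takes the place of the finite mixtures that are extremal for one-parameter classes.

The result is a complexity statement. The algorithm nests ellipsoid computations, and its exponent grows rapidly with $d$. We have not treated unbounded supports, or the case where $d$ is part of the input. The proof also uses the fact that each constraint involves a single derivative. Once derivatives are coupled, as in $v''+\omega^2v=\omega^2$, solutions can oscillate a number of times exponential in the bit length of $\omega$, and a different method would be needed.

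## References

[1] D. Bampou and D. Kuhn. Polynomial approximations for continuous linear programs. *SIAM J. Optim.*, 22:628–648, 2012.

[2] D. Bertsimas and I. Popescu. Optimal inequalities in probability theory: A convex optimization approach. *SIAM J. Optim.*, 15:780–804, 2005.

[3] H. Brönnimann and M.T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 14:463–479, 1995.

[4] K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[5] E. de Klerk, D. Kuhn and K. Postek. Distributionally robust optimization with polynomial densities: Theory, models and algorithms. arXiv:1805.03588, 2018.

[6] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

[7] L. Fleischer and J. Sethuraman. Efficient algorithms for separated continuous linear programs: The multicommodity flow problem with holding costs and extensions. *Math. Oper. Res.*, 30:916–938, 2005.

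[8] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] D. Karamzin, A. Zhukova, R. Chertovskih and P.A. Aguiar. Time-optimal elevator control with higher-order state constraints: Analysis and computation of boundary contacts. arXiv:2609.11348, 2026.

[10] S. Karlin and W.J. Studden. *Tchebycheff Systems: with Applications in Analysis and Statistics*. Interscience, 1966.

[11] C.L. Mallows. Generalizations of Tchebycheff's inequalities. *J. Roy. Statist. Soc. Ser. B*, 18:139–168, 1956.

[12] P. Mohajerin Esfahani, T. Sutter, D. Kuhn and J. Lygeros. From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming. arXiv:1701.06379, 2017.

[13] C. Mottet and H. Lam. On optimization over tail distributions. arXiv:1711.00573, 2017.

[14] V.Y. Pan. Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.*, 33:701–733, 2002.

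[15] I. Popescu. A semidefinite programming approach to optimal moment bounds for convex classes of distributions. INSEAD Working Paper 2004/30/TM; *Math. Oper. Res.*, 30:632–657, 2005.

[16] H. Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.*, 31:85–99, 1980.

[17] R.T. Rockafellar. Integrals which are convex functionals. *Pacific J. Math.*, 24:525–539, 1968.

[18] E. Shindin and G. Weiss. A simplex-type algorithm for continuous linear programs with constant coefficients. arXiv:1705.04959, 2017.

[19] B.P.G. Van Parys, P.J. Goulart and M. Morari. Distributionally robust expectation inequalities for structured distributions. *Math. Program.*, 173:251–280, 2019.

[20] Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin and S. He. Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints. arXiv:2403.17675, 2024.

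[21] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.

[22] G. Winkler. Moment sets of bell-shaped distributions: Extreme points, extremal decomposition and Chebysheff inequalities. Sonderforschungsbereich 386, Paper 121, 1998.

## Appendix A. Proof of Lemma 1

(a) This is a Whitney decomposition. Let $\Delta\ge1$ bound the degrees. Let $S$ contain the given points and, for every complex root of every nonzero polynomial in the family, a rational number within $\tau$ of its real part.

Starting from $[0,1)$, declare an interval $J$ regular if $\operatorname{dist}(J,S)\ge4\Delta|J|$. Otherwise bisect it, unless it is elementary. At each of the $N+1$ scales, only $O(\Delta|S|)$ intervals fail the test.

Every root lies at distance at least $3\Delta|J|\ge\tau$ from a regular interval $J$. Hence $|v'/v|\le1/(3|J|)$ on $J$, which gives $\max|v|\le e^{1/3}\min|v|$. Also $|v|$ is at least $\tau^\Delta$ times the absolute value of its leading coefficient.

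(b) Apply (a) to all breakpoints, to the polynomial pieces of $f^{(j)}-a$, and to the differences among the pieces of $u$ and the members of $\Gamma\cup\{\pm L\}$. Each interval that is not regular contributes at most $A\tau$ to $E(u)$.

On a regular interval we have $y_l\le u\le y_{l+1}$ for some $l$. The integrand there is a rational polynomial plus $\eta(u-y_l)^2/(2v)$, where $v=y_{l+1}-y_l$. Let $v_0$ be twice the value of $v$ at the midpoint. Then $0\le1-v/v_0\le3/4$. Truncating the geometric series $1/v=v_0^{-1}\sum_i(1-v/v_0)^i$ reduces the computation to integrating polynomials of polynomially bounded size. $\square$

## Appendix B. Proof of Lemma 7

We begin with two estimates. Suppose that $0\le F\le1$ and $D^jF\le A$ on an interval of length at least $1/A$, where $j\ge1$. After enlarging $A$:

1. $DF\le A$ on the right half of the interval.
2. $|F^{(i)}|\le A$ for $i<j$, on any subinterval at distance at least $1/A$ from the ends.

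The second estimate also holds under a lower bound on $D^jF$.

To prove them, we may assume by mollification that $F$ is smooth. By the mean value theorem for finite differences, every subinterval of length $\ell$ contains a point where $|F^{(i)}|\le C\ell^{-i}$. Integrating to the right from such points bounds $F^{(j-1)},\dots,F'$ from above, in turn. Integrating to the left bounds $F^{(j-1)}$ from below, and two-sided bounds on the lower derivatives follow.

Let $\omega$ be a fixed smooth probability density with compact support in $(0,1)$, and let $0<\rho<1/A$. On a piece $(t',t)$ define
$$F_\rho(x)=\int_0^1F\big((1-\rho)x+\rho(t'+(t-t')z)\big)\,\omega(z)\,dz .$$
The argument of $F$ stays inside the piece and within $\rho$ of $x$. Hence $F_\rho$ is nondecreasing, its derivatives up to order $k$ are bounded by $A\rho^{-k}$, and it satisfies the pointwise bounds to within $A\rho$. Since $F(x-\rho)\le F_\rho(x)\le F(x+\rho)$, we also have $\int|F_\rho-F|\le2\rho$.

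Suppose that a bound $D^jF\ge a$ with $j\ge1$ holds across a division point $t$. The jump of $F_\rho^{(i)}$ at $t$ is $(1-\rho)^i$ times the difference of two averages of $F^{(i)}$, one on each side of $t$ and within $\rho$ of it. By the second estimate, this jump has absolute value at most $A\rho$ for $i\le j-2$. For $i=j-1$ it is at least $-A\rho$, because $F^{(j-1)}(x)+Ax$ is nondecreasing. Upper bounds are treated in the same way. The jumps of $F_\rho$ itself are nonnegative, since $F$ is monotone.

Because $\phi$ and the $\phi_i$ may be discontinuous, we must also recover the one-sided values of $F$. At the right end $t$ of a piece, put $\mu=F(t-)-F_\rho(t-)\in[0,1]$. If some upper bound of order at least 1 holds on the piece, or some bound of order at least 2 holds across $t$, the two estimates give $\mu\le A\rho$. Otherwise, add on this piece the function
$$\mu\,\big(1+(x-t)/\rho\big)_+^k .$$

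Its derivatives up to order $k$ are nonnegative, so all lower bounds are preserved. On $(t-\rho,t)$ the new function is at most $F(t-)$, so upper bounds of order 0 still hold to within $A\rho$. The only jump condition at $t$ is that $F$ does not decrease, and this is preserved too. Left ends are treated by the reflection $F(x)\mapsto1-F(1-x)$, which carries derivative bounds to derivative bounds.

The resulting function $F_1$ is within $A\rho$ of $F$, both in $L^1$ and in all one-sided values at the division points. Integration by parts on each piece shows that the objective, the moments and the budgets change by at most $A\rho$. Taking $\rho=\delta/A$ completes the proof. $\square$
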